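\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof of the Direct Reduction from $k$-Player\\ to $2$-Player Approximate Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Feige and Talgam-Cohen proved that a $k$-player normal form game with payoffs in $[0,1]$ can be turned into a 2-player game whose sufficiently accurate well-supported Nash equilibria yield, just by renormalizing probabilities, $\epsilon$-well-supported Nash equilibria of the original game. The loss in accuracy is polynomial, and the running time is polynomial in the size of the game and in $\log(1/\epsilon)$. We give a short, self-contained proof of this theorem. It uses one kind of constraint, which costs each of the two players one pure strategy. Products of probabilities are computed by repeated reflection, with no bit extraction, comparisons or medians.
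\end{abstract}

\section{Introduction}

This note concerns the relation between approximate Nash equilibria of multiplayer and of 2-player normal form games. The theory of PPAD-completeness shows that finding the former reduces to finding the latter \cite{DGP09,CDT09}, by a route on which the original game disappears from view. Feige and Talgam-Cohen \cite{FT10} found a \emph{direct} reduction. The pure strategies of the $k$ players reappear in the 2-player game, and their probabilities can be read off any sufficiently accurate equilibrium of it.

The obstacle for such a reduction is that expected payoffs in a $k$-player game involve products of probabilities, while in a 2-player game they are linear. To multiply with polynomially many bits of precision, \cite{FT10} extracts the binary digits of one factor. Extraction fails on some inputs, so the product is computed three times on perturbed inputs, and a median is taken. This requires a dozen auxiliary gadgets. The result is a polymatrix game, and a further argument simulates it by two players, one of whom is forced to spread her weight almost uniformly over blocks of strategies.

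We prove the same theorem without these components. Our only constraint says that a nonnegative variable \emph{tops up} a nonnegative combination of other variables to a fixed level. The proof consists of three observations about such constraints.
\begin{itemize}
\item \emph{They can square, and therefore multiply.} If $b>0$ tops up $t$ to $c$, then $t+2b$ is the reflection of $t$ about $c$. The reflection increases the square by $(c+b)^2-(c-b)^2=4cb$, which is linear in $b$. Reflecting upwards about $\frac12,\frac34,\frac78,\dots$ drives every $t\in[0,1]$ to $1$, so these linear increments add up to $1-t^2$.
\item \emph{They express best responses.} Let the weight of each pure strategy top up the sum of its expected loss and the weights of the same player's other strategies. Then only strategies of least expected loss receive weight.
\item \emph{They are the equilibrium conditions of a 2-player game.} Since all coefficients are nonnegative, they can serve as the costs of one player, whom the other player imitates. The equilibrium cost supplies the unit in which the variables are measured.
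\end{itemize}

The two-step plan, linearization followed by an imitation game, is that of \cite{FT10}. The reflections are a form of Yarotsky's method of squaring by folding \cite{Yar17}, and the third observation has close precedents in \cite{Meh14,PP21}; see Section~\ref{sec:related}. Our contribution is to fit all three tasks to one constraint, in a way that leaves very little error analysis. No outside result is used in the proofs.

\subsection{Preliminaries}

We write $[n]$ for $\{1,\dots,n\}$, $\norm{\vect v}$ for the $\ell_1$ norm, and $\alpha=\beta\pm\eta$ for $\abs{\alpha-\beta}\le\eta$.

\paragraph{Normal Form Games}
A game $G_k$ has $k$ players with $n$ pure strategies each.\footnote{This is the convention of \cite{FT10}. If player $i$ has $n_i\ge2$ strategies, the same proof works with $\prod_i n_i$ in place of $n^{k-1}$ as a bound on the number of opposing profiles.} The number $k$ need not be constant. If player $i$ plays $a\in[n]$ and the others play the pure profile $\vect s=(s_l)_{l\ne i}$, she receives a rational payoff $M^i[a,\vect s]\in[0,1]$. All payoffs are listed, so the encoding length $\abs{G_k}$ is at least $kn^k$. Under mixed strategies $\vect p^1,\dots,\vect p^k$, her expected payoff for $a$ is
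\[
u^i[a]=\sum_{\vect s}M^i[a,\vect s]\prod_{l\ne i}p^l_{s_l}.
\]

\paragraph{Approximate Nash Equilibrium}
Strategy $a$ is an \emph{$\epsilon$-best response} if $u^i[a]\ge u^i[a']-\epsilon$ for all $a'$. The mixed strategies form an \emph{$\epsilon$-well-supported Nash equilibrium} if every pure strategy played with positive probability is an $\epsilon$-best response. The problem $\epsilon_k$-$k$NASH asks for an $\epsilon_k$-well-supported Nash equilibrium of a given $k$-player game.

\paragraph{Top-Up Systems}
The following object takes the place of polymatrix games in the reduction.

\begin{definition}[Top-Up System]\label{def:topup}
A \emph{top-up system} consists of variables $z_1,\dots,z_N$ and, for each variable $z_j$, one \emph{rule}
\[
z_j\ \text{ tops up }\ L_j\ \text{ to }\ c_j.
\]
Here $L_j$ is a linear combination of the other variables, with rational coefficients in $[0,2]$ and no constant term, and the \emph{level} $c_j$ is a rational in $[\frac12,1]$. Cyclic dependencies are allowed. A \emph{$\delta$-solution} assigns nonnegative values to the variables so that, for every $j$,
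\begin{align}
z_j+L_j&\ge c_j-\delta, \tag{T1}\label{T1}\\
z_j+L_j&\le c_j\quad\text{if } z_j>0. \tag{T2}\label{T2}
\end{align}
\end{definition}

For $\delta=0$ a rule says that $z_j=\max\{0,c_j-L_j\}$. We use the same symbol for a variable or a combination and for its value in the solution at hand.

\subsection{Our Results}

We use the notion of directness of \cite{FT10}, which goes back to Bubelis \cite{Bub79}.

\begin{definition}[Direct Reduction]
A \emph{direct reduction} from $(G_k,\epsilon_k)$ to $(G_2,\epsilon_2)$ assigns to each player $i$ of $G_k$ a player $g(i)$ of $G_2$, and an injection $h_i$ from the pure strategies of $i$ to those of $g(i)$. It must have the following property. Take any $\epsilon_2$-well-supported Nash equilibrium of $G_2$, and for each $i$ rescale the probabilities with which $g(i)$ plays $h_i(1),\dots,h_i(n)$ so that they sum to $1$. Then the result is well defined, and is an $\epsilon_k$-well-supported Nash equilibrium of $G_k$.
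\end{definition}

\begin{theorem}[Main]\label{thm:main}
For every $0<\epsilon_k<1$, the problem $\epsilon_k$-$k$NASH reduces directly to $\epsilon_2$-$2$NASH, in time polynomial in $\abs{G_k}$ and $\log(1/\epsilon_k)$. Both games have payoffs in $[0,1]$, and
\[
\epsilon_2=\Omega\!\left(\frac{\epsilon_k}{\abs{G_k}^5\log(2\abs{G_k}/\epsilon_k)}\right).
\]
In particular, one may take $\epsilon_2=\mathrm{poly}(\epsilon_k/\abs{G_k})$.
\end{theorem}

This is the main theorem of \cite{FT10}, with a somewhat better accuracy parameter. For a fixed game and up to logarithmic factors, our $\epsilon_2$ is of order $\epsilon_k$, while the parameters chosen in \cite{FT10} give order $\epsilon_k^4$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n=1$, use a $1\times1$ game. If $k\le2$, use $G_k$ itself, with a dummy player if necessary. Otherwise, Theorem~\ref{thm:linearize} turns $G_k$ into a top-up system with $N$ variables and accuracy $\delta=2^{-m}$. Theorem~\ref{thm:bimatrix} turns this system into a game $G_2$, whose pure strategies are the variables, with $\epsilon_2=\delta/(4N)$. Let $g(i)=2$, and let $h_i(a)$ be the variable $x^i_a$ of Theorem~\ref{thm:linearize}. In an $\epsilon_2$-well-supported Nash equilibrium, the mixed strategy of player 2 is a positive multiple of a $\delta$-solution. The multiple cancels in the rescaling, so the reduction is direct.

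For the parameters of Theorem~\ref{thm:linearize}, the inequality $5n\le n^4$ gives $1/\delta=O(n^{4k}/\epsilon_k)$. Hence $m=O(\log(\abs{G_k}/\epsilon_k))$. Also $N=O(k^2n^km)$, so $1/\epsilon_2=O(\abs{G_k}^5m/\epsilon_k)$. Both steps take time polynomial in $\abs{G_k}$ and $m$.
\end{proof}

\subsection{Related Work}\label{sec:related}

Bubelis \cite{Bub79} gave a direct reduction to three players that preserves exact equilibria. For two players, the closest work is \cite{FT10}, and we know of no earlier simplification of its proof. Besides its overall plan, we keep its use of one mediator for each pure profile of a player's opponents. We also keep its penalty on the total weight of a block of strategies, which derives from \cite{GP06}. Here the penalty only has to keep the block weights between two constants.

\paragraph{Multiplication by piecewise-linear operations}
Unary multiplication gadgets appear in \cite{FT10,Rub15}. Their size is polynomial in the inverse of the error, which is too large for Theorem~\ref{thm:main}. The logarithmic-sized gadget of \cite{FT10} builds on the bit extraction of \cite{DGP09}. In the study of neural networks, Yarotsky \cite[Propositions 2 and 3]{Yar17} approximated $t^2$ using the iterated tent maps of Telgarsky \cite{Tel15}, and obtained a product from three squares. We borrow both ideas. Indeed, when our rules hold exactly, the numbers $2^j(1-t_j)$ of Section~\ref{sec:mult} are the tent map iterates of $1-t$. Writing the folds as upward reflections gives one variable per fold and only nonnegative coefficients. It also gives a telescoping analysis that tolerates an error in every rule.

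\paragraph{Complementarity and 2-player games}
Imitation games are due to McLennan and Tourky \cite{MT10}, and the first step in our proof of Theorem~\ref{thm:bimatrix} is the support argument used in \cite{MT10,FT10}. A top-up system is a special linear complementarity problem. Adler and Verma \cite{AV13} reduce a broad class of such problems to symmetric bimatrix games. Mehta \cite{Meh14} passes from exact fixed points of piecewise-linear circuits, through complementarity, to symmetric and imitation games. Top-up rules also arise as best responses in network public goods games \cite{BK07}. Papadimitriou and Peng \cite{PP21} build linear arithmetic from a gate of this form. They also turn approximate equilibria of directed public goods games into symmetric approximate equilibria of bimatrix games \cite[Lemma 5.3]{PP21}. Section~\ref{sec:bimatrix} runs a weighted version of that correspondence in the opposite direction.

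\section{A Multiplication Gadget from Reflections}\label{sec:mult}

In this section we multiply using top-up rules alone. Throughout, $m\ge2$ is an integer and $\delta=2^{-m}$. A \emph{gadget} is a set of new variables together with their rules, and its \emph{size} is the number of new variables. The rules may mention existing variables, called \emph{inputs}. The guarantees below hold in every top-up system that contains the gadget, whatever the rules of the inputs are.

\begin{theorem}[Multiplication Gadget]\label{thm:mult}
For $r\ge2$ inputs $x_1,\dots,x_r$ there is a gadget of size $(r-1)(3m+2)$, with an output variable $q$, such that $q=x_1\cdots x_r\pm20\delta$ in every $\delta$-solution in which all inputs are at most $\frac12$. It can be constructed in time polynomial in $r$ and $m$.
\end{theorem}

\begin{lemma}[Squaring Gadget]\label{lem:square}
Let $t$ be an input or a sum of two inputs. There are a gadget of size $m$ and a linear combination $S(t)$ of its variables, with coefficients in $[0,4]$, such that $S(t)=1-t^2\pm5\delta$ in every $\delta$-solution with $t\le1$.
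\end{lemma}

\subsection{Construction}

\paragraph{Squaring}
Introduce variables $b_1,\dots,b_m$. For $0\le j\le m$, abbreviate
\[
c_j=1-2^{-j},\qquad t_j=t+2(b_1+\dots+b_j),
\]
so that $c_0=0$ and $t_0=t$. The rules and the combination $S(t)$ are
\[
b_j\ \text{ tops up }\ t_{j-1}\ \text{ to }\ c_j\quad(j\in[m]),
\qquad\qquad S(t)=4\sum_{j=1}^m c_jb_j.
\]

\paragraph{Multiplication}
For two inputs, take separate squaring gadgets for $x_1$, $x_2$ and $x_1+x_2$, and add two variables:
\[
w\ \text{ tops up }\ \tfrac12S(x_1)+\tfrac12S(x_2)\ \text{ to }\ 1,
\qquad
q\ \text{ tops up }\ w+\tfrac12S(x_1+x_2)\ \text{ to }\ \tfrac12.
\]
For $r>2$ inputs, apply this gadget to $x_r$ and the output of the gadget for $x_1,\dots,x_{r-1}$. All coefficients in the rules lie in $[0,2]$, and all levels lie in $[\frac12,1]$. These numbers have $O(m)$ bits, so the size and construction time are as claimed.

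\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
We first show that the reflections end near $1$:
\begin{equation}\label{eq:end}
1-2\delta\le t_m\le1+\delta.
\end{equation}
We have $t_j\ge c_j-\delta$ for all $j$. This is trivial for $j=0$, and otherwise follows from $t_j\ge t_{j-1}+b_j$ and \eqref{T1}. The case $j=m$ is the lower bound. For the upper bound, use induction from $t_0\le1$. If $b_j=0$ then $t_j=t_{j-1}$. If $b_j>0$ then by \eqref{T2},
\[
t_j=2(t_{j-1}+b_j)-t_{j-1}\le2c_j-(c_{j-1}-\delta)=1+\delta.
\]

Next we follow the squares. Since $t_j^2-t_{j-1}^2=4b_j(t_{j-1}+b_j)$, conditions \eqref{T1} and \eqref{T2} give
\[
4b_j(c_j-\delta)\le t_j^2-t_{j-1}^2\le4b_jc_j,
\]
where all three expressions vanish if $b_j=0$. Summing over $j$ and using $2\sum_jb_j\le t_m$, we get
\[
t_m^2\le S(t)+t^2\le t_m^2+2\delta t_m\le(t_m+\delta)^2.
\]
By \eqref{eq:end}, $S(t)+t^2$ lies between $(1-2\delta)^2$ and $(1+2\delta)^2$. As $\delta\le\frac14$, it equals $1\pm5\delta$.
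\end{proof}

To combine the squares, we note that a single rule performs a subtraction.

\begin{fact}[Subtraction]\label{fact:sub}
Suppose $z$ tops up $L$ to $c$. In a $\delta$-solution, $z\le c$. If moreover $c-L=\alpha\pm\eta$ with $\alpha\ge0$, then $z=\alpha\pm(\eta+\delta)$.
\end{fact}

\begin{proof}
By \eqref{T1} and \eqref{T2}, $c-L-\delta\le z\le\max\{0,c-L\}$. The right side is at most $c$ and at most $\alpha+\eta$, and the left side is at least $\alpha-\eta-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let $r=2$. Since $x_1+x_2\le1$, Lemma~\ref{lem:square} applies to all three squaring gadgets. Applying Fact~\ref{fact:sub} first to $w$ and then to $q$ gives
\[
w=\tfrac12(x_1^2+x_2^2)\pm6\delta,
\qquad
q=\tfrac12(x_1+x_2)^2-\tfrac12(x_1^2+x_2^2)\pm10\delta=x_1x_2\pm10\delta.
\]
For $r>2$, let $q'$ be the output for $x_1,\dots,x_{r-1}$. By induction $q'=x_1\cdots x_{r-1}\pm20\delta$, and by Fact~\ref{fact:sub}, $q'\le\frac12$. The two-input case therefore gives $q=q'x_r\pm10\delta$. Since $x_r\le\frac12$, the total error is at most $\frac12\cdot20\delta+10\delta=20\delta$.
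\end{proof}

\begin{example}
Let $t=\frac38$ and $m=4$, and suppose the rules hold exactly. Then $(t_1,\dots,t_4)=(\frac58,\frac78,\frac78,1)$ and $(b_1,\dots,b_4)=(\frac18,\frac18,0,\frac1{16})$. Thus
$S(t)=4(\frac12\cdot\frac18+\frac34\cdot\frac18+\frac{15}{16}\cdot\frac1{16})=\frac{55}{64}=1-t^2$.
\end{example}

\section{Reducing Multiplayer Games to Top-Up Systems}\label{sec:linearize}

We now express the equilibrium conditions of $G_k$ by top-up rules. The weights of a player's strategies will not have a prescribed sum. This does no harm, because rescaling her weights multiplies all expected payoffs of any opponent by a common factor.

\begin{theorem}[Games to Top-Up Systems]\label{thm:linearize}
Let $k\ge3$, $n\ge2$ and $0<\epsilon_k<1$, and let $m$ be the least integer with
\[
\delta:=2^{-m}\le\frac{\epsilon_k}{41\,(5n)^{k-1}}.
\]
From $G_k$ one can construct, in time polynomial in $\abs{G_k}$ and $m$, a top-up system with $N=O(k^2n^{k-1}m)$ variables, among them $\vect x^i=(x^i_1,\dots,x^i_n)$ for each $i\in[k]$, with the following property. In every $\delta$-solution the vectors $\vect x^i$ are nonzero, and the mixed strategies $\vect p^i=\vect x^i/\norm{\vect x^i}$ form an $\epsilon_k$-well-supported Nash equilibrium of $G_k$.
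\end{theorem}

\subsection{The Reduction}

For each player $i$ and each pure profile $\vect s$ of the other players, add a multiplication gadget with the $k-1$ inputs $x^l_{s_l}$ ($l\ne i$), and call its output $q^i_{\vect s}$. Define the \emph{loss} of strategy $a$ of player $i$ to be the linear combination
\[
D^i_a=\sum_{\vect s}\bigl(1-M^i[a,\vect s]\bigr)\,q^i_{\vect s}.
\]
The remaining rules are
\[
x^i_a\ \text{ tops up }\ D^i_a+\sum_{a'\ne a}x^i_{a'}\ \text{ to }\ \tfrac12
\qquad(i\in[k],\ a\in[n]).
\]
Their coefficients lie in $[0,1]$. The system has $N=kn+kn^{k-1}(k-2)(3m+2)$ variables, and can be written down within the stated time.

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:linearize}]
Let $\eta=20n^{k-1}\delta$. By the choice of $\delta$,
\begin{equation}\label{eq:budget}
2\eta+\delta\le\epsilon_k\,5^{-(k-1)}\le\tfrac1{25}.
\end{equation}
Fix a $\delta$-solution. The rule of $x^i_a$ says that
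\begin{equation}\label{eq:rule}
\norm{\vect x^i}+D^i_a\ge\tfrac12-\delta,
\qquad\text{and}\qquad
\norm{\vect x^i}+D^i_a\le\tfrac12\ \text{ if }x^i_a>0.
\end{equation}
The second inequality shows that $\norm{\vect x^i}\le\frac12$ for every $i$ (trivially so if $\vect x^i=\vect 0$). Hence Theorem~\ref{thm:mult} applies to every gadget. Summing over the $n^{k-1}$ profiles,
\begin{equation}\label{eq:loss}
D^i_a=\sum_{\vect s}\bigl(1-M^i[a,\vect s]\bigr)\prod_{l\ne i}x^l_{s_l}\ \pm\ \eta.
\end{equation}

The products in \eqref{eq:loss} add up to $\theta_i:=\prod_{l\ne i}\norm{\vect x^l}$, which is at most $\frac14$ because $k\ge3$. So $D^i_a\le\frac14+\eta$. By \eqref{eq:rule} and \eqref{eq:budget}, it follows that $\norm{\vect x^i}\ge\frac14-\eta-\delta\ge\frac15$ for every $i$. Thus the mixed strategies $\vect p^i$ are well defined, and $\theta_i\ge5^{-(k-1)}$. In terms of the expected payoffs under these strategies, \eqref{eq:loss} reads
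\[
D^i_a=\theta_i\bigl(1-u^i[a]\bigr)\pm\eta.
\]

Now let $p^i_a>0$, and let $a'$ be any strategy of player $i$. By \eqref{eq:rule}, $D^i_a\le D^i_{a'}+\delta$. Therefore
\[
u^i[a']-u^i[a]\le\frac{2\eta+\delta}{\theta_i}\le\epsilon_k,
\]
so $a$ is an $\epsilon_k$-best response.
\end{proof}

\section{Reducing Top-Up Systems to Bimatrix Games}\label{sec:bimatrix}

It remains to let two players solve a top-up system.

\begin{theorem}[Top-Up Systems to Bimatrix Games]\label{thm:bimatrix}
From a top-up system with $N$ variables one can construct, in polynomial time, an $N\times N$ game $G_2$ with payoffs in $[0,1]$ and the following property. If $0<\delta<1$ and $\epsilon_2=\delta/(4N)$, then in every $\epsilon_2$-well-supported Nash equilibrium of $G_2$, the mixed strategy of player 2 is a positive multiple of a $\delta$-solution.
\end{theorem}

\subsection{The Reduction}

Divide each rule by its level. That is, let $C$ be the $N\times N$ matrix with
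\[
(C\vect z)_j=(z_j+L_j)/c_j.
\]
By Definition~\ref{def:topup}, its entries lie in $[0,4]$ and its diagonal entries are at least $1$. Both players of $G_2$ have strategy set $[N]$. When player 1 plays $j$ and player 2 plays $l$, player 1 receives $1-C[j,l]/4$. Player 2 receives $1$ if $l=j$, and $0$ otherwise.

\subsection{Correctness}

\begin{proof}[Proof of Theorem~\ref{thm:bimatrix}]
Let $(\vect v,\vect y)$ be an $\epsilon_2$-well-supported Nash equilibrium. The expected payoff of player 2 for strategy $j$ is $v_j$. So if $y_j>0$, then $v_j\ge\max_lv_l-\epsilon_2\ge1/N-\epsilon_2>0$. Such a $j$ is therefore an $\epsilon_2$-best response of player 1, which means that
\begin{equation}\label{eq:imitate}
(C\vect y)_l\ge(C\vect y)_j-\delta/N\qquad\text{for all $l$ and all $j$ with }y_j>0.
\end{equation}

Let $\lambda=\max\{(C\vect y)_j:y_j>0\}$. Some $y_j$ is at least $1/N$, and $(C\vect y)_j\ge y_j$, so $\lambda\ge1/N$. By \eqref{eq:imitate}, every entry of $C\vect y$ is at least $\lambda-\delta/N\ge\lambda(1-\delta)$. Hence $\vect z=\vect y/\lambda$ satisfies, for every $j$,
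\[
(C\vect z)_j\ge1-\delta,\qquad\text{and}\qquad(C\vect z)_j\le1\ \text{ if }z_j>0.
\]
Multiplying by $c_j\le1$ gives \eqref{T1} and \eqref{T2}.
\end{proof}

\end{document}
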